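# Formal Verification of Unknown Stochastic Systems from Short Trajectories: The Exact Exponent of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven abstractions verify an unknown stochastic system from single transitions, at a sample cost whose exponent grows with the dimension $d$. Statistical model checking reaches accuracy $\epsilon$ with $\epsilon^{-2}$ samples, but each sample must be as long as the specification. We determine what happens in between. Suppose that $n$ trajectories of $\ell\ge2$ steps are observed from uniformly drawn states, and that the transition density has smoothness $\beta$ in the current state and $\alpha\in[0,\beta]$ in the next state. For every horizon longer than $\ell$, we prove that the minimax error in the satisfaction probability under an initial density is, up to logarithmic factors,
$$n^{-\min\left\{\frac12,\ \frac{(\ell+1)\beta+2\alpha}{d+2\alpha+2\beta}\right\}}.$$
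For Lipschitz systems the required data scale is therefore $\epsilon^{-\max\{2,(d+2)/(\ell+1)\}}$, and $\lceil d/2\rceil$ observed steps give the Monte Carlo rate at any finite horizon. The upper bound is a finite-sample certificate built on two grids. The lower bound uses a multiscale family of systems whose effects on short trajectories cancel while their effect on the specification remains.

## 1 INTRODUCTION

A safety requirement usually concerns a long horizon, whereas the available observations of a system are often short. Abstraction-based verification bridges this gap by learning a finite model from single transitions and iterating it. Its error is controlled by the Lipschitz constant (LC) of the transition density times the diameter of the grid cells (Soudjani and Abate, 2013). Zhang et al. (2024) made this approach data-driven by drawing states uniformly, observing one successor of each, and estimating both the LC and the transition probabilities. Their asymptotic rate for the LC is $O(n^{-1/(3+d)})$. Zhang and Soudjani (2026) obtain the same rate for the transition probabilities.

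Two questions remain. How much data does verification itself require, and must it pass through an estimate of the LC? We show that both answers are governed by a parameter that this framework fixes at one: the number $\ell$ of steps for which each sampled state is followed.

Our main contribution is the exact dependence of the minimax exponent on $\ell$. For a density that is Lipschitz in the current state, it has three consequences.

1. Certifying the probability from every state, as an interval Markov decision process (IMDP) does, needs at least order $\epsilon^{-(d+2)}$ trajectories for every fixed $\ell$. Verification under an initial distribution needs only the $(\ell+1)$-th root of this number, until the cost reaches $\epsilon^{-2}$.
2. No method achieves a smaller exponent. The Monte Carlo rate is attainable if and only if $\ell\ge d/2$.
3. For $\ell>d/2$, an asymptotically valid interval of width $O(n^{-1/2})$ can be computed without knowing or estimating the LC.

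Section 2 formulates the problem. Section 3 gives the estimator and its guarantee, Section 4 the lower bound, and Section 5 two examples. All proofs are in the supplementary material.

**Related Work.** Samari et al. (2026) survey data-driven formal methods. Recent abstractions exploit factored dynamics (Nazeri et al., 2026) or converge to the optimal satisfaction probability under refinement (Gracia and Lahijanian, 2026). They use single transitions. Statistical model checking (Younes and Simmons, 2002) uses complete runs.

Using memory to reduce discretisation error is an established idea. Banse et al. (2025) introduce it for stochastic abstractions and bound the resulting error for ergodic systems. The first recursion in (4) below is the discrete Mori–Zwanzig, or transfer tensor, recursion (Cerrillo and Cao, 2014). It is used to extract long-time statistics from short molecular simulations (Cao et al., 2020; Lorpaiboon et al., 2024; Weare and Dinner, 2026), and Meyer and Brandner (2025) give deterministic error bounds for weak memory. We add a correction on a second grid, a finite-sample analysis and a proof of optimality. To our knowledge, the dependence of the minimax rate on the trajectory length has not been determined before.

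Grids with more cells than samples come from the estimation of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008, 2009). Formally setting $\ell=1$ in our formula gives the exponent for bilinear functionals from that literature. For $\ell\ge2$ a different lower-bound construction is needed. Ours borrows the combination coefficients of sparse grids (Smolyak, 1963; Griebel et al., 1992). It also uses bounded priors with Gaussian moments and conditioning on clusters of observations, as in variance estimation (Wang et al., 2008; Shen et al., 2020).

## 2 PRELIMINARIES

### 2.1 Problem Formulation

The system is a Markov chain on $\mathcal S=[0,1]^d$ with unknown transition density $f(y|x)$. For $s>0$, let $[g]_s$ be the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, among the partial derivatives of $g$ of order $\lceil s\rceil-1$. Thus $[g]_1$ is the LC of $g$. Fix $\beta>0$, $0\le\alpha\le\beta$, $L>0$ and $C_f\ge2$.

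**Assumption 1.** **(a)** $f\le C_f$. **(b)** $[f(y|\cdot)]_\beta\le L$ for all $y$. **(c)** If $\alpha>0$, then $[f(\cdot|x)]_\alpha\le L$ for all $x$.

We write $\mathcal F$ for this class. The usual Lipschitz assumption is $(\beta,\alpha)=(1,0)$.

A specification with horizon $T$ is a measurable function $\Phi:\mathcal S^{T+1}\to[0,1]$, such as the indicator of a bounded temporal formula. If $\alpha>0$, we require that $\Phi$ depends on each state only through its cell in a fixed regular labelling grid of side $h_*$. If $\alpha=0$, nothing is required and we put $h_*=1$. Given a known initial density $\mu\le C_f$, the target is
$$\theta=\theta(f)=\mathbb E\,\Phi(X_0,\ldots,X_T),\qquad X_0\sim\mu .$$
The data are $n$ independent trajectories $(X_0,\ldots,X_\ell)$, where $\ell\ge2$ and $X_0$ is uniform on $\mathcal S$. Throughout,
$$\rho=\ell\beta+\alpha,\qquad \gamma=\alpha+\beta,\qquad r=\min\Big\{\frac12,\ \frac{\rho+\gamma}{d+2\gamma}\Big\}.\tag{1}$$
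Note that $r=1/2$ exactly when $\rho\ge d/2$.

### 2.2 Projections and Path Kernels

A side length $h$ is *admissible* if $h_*/h$ is an integer. Let $P_h$ be the orthogonal projection of $L^2(\mathcal S)$ onto the functions that are polynomials of degree less than $\beta$ on each cell of side $h$. Its kernel $p_h(x,x')$ is symmetric and vanishes unless $x$ and $x'$ share a cell. Scaling and Taylor's theorem give a constant $c_0=c_0(d,\alpha,\beta)\ge1$ with
$$|p_h|\le c_0h^{-d},\qquad \|g-P_hg\|_\infty\le c_0[g]_sh^s\quad\text{for } s\in\{\alpha,\beta\}\setminus\{0\}.\tag{2}$$

A *path kernel* $R$ of length $j$ assigns to each state $x$ a signed measure $R(x,dy_1\cdots dy_j)$. The product $RR'$ concatenates paths, with $R'$ started at the last state of $R$. The identity $I$ has length zero. A kernel that begins at time $0$ has no argument and is a measure on $(x_0,\ldots,x_j)$. If its length is $T$, we write $R\Phi=\int\Phi\,dR$.

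Let $\|R\|$ be the supremum over $x$ of the total mass of $|R|(x,\cdot)$. For positive length, let $\|R\|_*$ be the least uniform bound on the density of the last state under $|R|(x,\cdot)$. Then
$$\|R\|\le\|R\|_*,\qquad \|RR'\|\le\|R\|\|R'\|,\qquad \|RR'\|_*\le\|R\|\|R'\|_* .$$

## 3 TWO-GRID ESTIMATION METHOD AND CLOSENESS GUARANTEE

### 3.1 Estimation Method

We assemble paths of length $T$ from observed pieces. Two pieces are joined when one ends in the cell where the other begins. Signed weights cancel the discretisation error of these joins, except for terms in which it occurs at $\ell$ consecutive times. One further join, made on a finer grid, reduces the remaining error.

**Algorithm 1** (Estimating the satisfaction probability).

*Input:* the data, $\Phi$, $\mu$, and admissible sides $h_1\le h_0$.

1. Form disjoint batches $\mathcal B_0,\ldots,\mathcal B_{T-1}$ of $m=\lfloor n/T\rfloor$ trajectories.
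2. For $1\le s<t\le\min\{s+\ell,T\}$, define the *pieces*
$$\hat A_{s,t}(x,\cdot)=\frac1m\sum_{X\in\mathcal B_s}p_{h_0}(x,X_0)\,\delta_{(X_1,\ldots,X_{t-s})}.\tag{3}$$
Define pieces $\hat W_{s,t}$ in the same way, with $p_{h_1}-p_{h_0}$ in place of $p_{h_0}$. At time zero, use $\hat A_{0,t}=\frac1m\sum_{X\in\mathcal B_0}\mu(X_0)\delta_{(X_0,\ldots,X_t)}$.
3. For $1\le t-s\le\ell$, define recursively the *blocks*
$$\hat M_{s,t}=\hat A_{s,t}-\sum_{s<u<t}\hat M_{s,u}\hat A_{u,t},\qquad \hat N_{s,t}=\hat W_{s,t}-\sum_{s<u<t}\hat N_{s,u}\hat A_{u,t},\tag{4}$$
the second for $s\ge1$ only.
4. Put $\hat G_{t,t}=I$ and $\hat G_{s,t}=\sum_{u=s+1}^{\min\{s+\ell,t\}}\hat M_{s,u}\hat G_{u,t}$.

*Output:*
$$\hat\theta=\hat G_{0,T}\Phi+\sum_{u=1}^{T-\ell}\hat G_{0,u}\hat N_{u,u+\ell}\hat G_{u+\ell,T}\Phi .$$

If a finite automaton evaluates $\Phi$, each piece acts as a matrix indexed by pairs of an observed state and an automaton state. The running time is then polynomial in $n$, $T$ and the size of the automaton.

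### 3.2 Finite-Sample Guarantee

For $i=0,1$, put $k_i=h_i^{-d}$ and $\eta_i=c_0Lh_i^\beta$. Put $\zeta_i=\min\{1,c_0Lh_i^\alpha\}$ if $\alpha>0$, and $\zeta_i=1$ otherwise. The effective data scale is
$$\bar n=\frac{m}{c_1\ell^6T},\qquad c_1=64c_0^2(8C_f)^{12}.$$

**Assumption 2.** The coarse grid satisfies $k_0\le\bar n$, $\eta_0\le\frac12$ and $T\eta_0^\ell\le\frac14$.

**Lemma 3.1.** Under Assumptions 1–2,
$$\mathrm{Var}[\hat\theta]\le V:=\frac1{\bar n}+\frac{k_1}{\bar n^{2}}.$$

**Lemma 3.2.** Under Assumptions 1–2,
$$|\mathbb E\hat\theta-\theta|\le B:=4T\zeta_1\eta_1\eta_0^{\ell-1}+32T^2\zeta_0\eta_0^{2\ell}.$$

Together they give the following result.

**Theorem 3.3 (Closeness Guarantee).** Let $f\in\mathcal F$.

**(a)** Under Assumption 2, $|\hat\theta-\theta|\le B+\sqrt{V/\delta}$ with probability at least $1-\delta$. With the same probability, the median of $\lceil8\log(1/\delta)\rceil$ independent copies of $\hat\theta$ is within $B+2\sqrt V$ of $\theta$.

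**(b)** There is a constant $C=C(d,\ell,\alpha,\beta,L,C_f,h_*)$ such that, for $\bar n\ge CT^{d/(\ell\beta)}$, grids chosen without knowledge of $L$ give
$$\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}\le CT^2\bar n^{-r}.$$
In particular, the error is $O(n^{-r})$ at every fixed horizon.

**Corollary 3.4.**

**(a)** *No LC estimate is needed.* If $\rho>d/2$, the interval $\hat\theta\pm2(\delta\bar n)^{-1/2}$ has coverage at least $1-\delta$ on $\mathcal F$ for all $n\ge n_0$. Only the threshold $n_0$ depends on $L$.

**(b)** *Unbounded until.* Suppose the expected hitting time of $D\cup O$ is at most a given constant $\tau_0$ from every state. Then the probability of $\neg O\,\mathcal U D$ can be estimated with error $O(n^{-r}\log^3n)$.

**(c)** *A fixed grid suffices.* For $\epsilon\in(0,1)$ and $\ell=\lceil\log_2(16T/\epsilon)\rceil$, root mean square error $\epsilon$ is attained from $O\big(T^2\ell^6(L^{d/\beta}+\epsilon^{-2})\big)$ trajectories, on a grid that depends on neither $\epsilon$ nor $T$.

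**Remark 3.5.** Theorem 3.3 extends to the following settings.

- The law $\mu$ may be arbitrary, including a single state, if batch $\mathcal B_0$ is started from $\mu$ and given weight one.
- The system may leave $\mathcal S$, with leaving counted as a violation. Pieces that leave receive weight zero.
- The data may come from a controlled system driven by independent uniform inputs from a finite set $U$, with Assumption 1 holding for each input. Any feedback law that is constant on labelling cells can then be verified, with $\bar n$ replaced by $\bar n|U|^{-\ell}$. Reweighting complete runs would cost a factor $|U|^T$.

## 4 LOWER BOUND ON THE DATA SCALE

Divide $\mathcal S$ along its first coordinate into $\ell+3$ equal slabs $S_0,\ldots,S_\ell,D,O$, and put $S_{\ell+1}=D\cup O$. In this section $\mu$ is uniform and the specification is
$$\psi=\neg O\,\mathcal U^{\le T}D,\qquad \ell<T\le\infty,$$
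that is, $D$ must be reached within $T$ steps and before $O$. Constants denoted by $C$ do not depend on $n$.

Fix two nonzero smooth functions bounded by one in absolute value. The function $\phi_0\ge0$ is supported inside $S_0$. The function $\chi$ is supported inside $S_{\ell+1}$, is nonnegative on $D$ and nonpositive on $O$, and has integral zero.

### 4.1 A Multiscale Family of Systems

Assume $\rho<d/2$. We hide a signal along the route $S_0\to S_1\to\cdots\to S_{\ell+1}$, which is one step longer than any observation. To detect it, an estimator must join trajectories that pass close to each other in some slab. We spread the signal over many combinations of scales, with signs that cancel whenever the joins are coarse enough to occur often.

**Scales.** Put $\Lambda=\log n$. Let $1/h$ be the least multiple of $\ell+3$ with $k:=h^{-d}\ge n\Lambda^{8\ell}$. Cells now refer to the grid of side $h$. Let $J$ be the least nonnegative integer with
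$$h^\rho2^{-(\gamma+d/2)J}\le n^{-1/2}\Lambda^{-8\ell}.\tag{5}$$
Put $\tau=\Lambda^{-\ell-1}$ and $\varepsilon=\tau^{\ell+1}h^\rho2^{-\gamma J}$. We have $2^{(\gamma+d/2)J}=n^{1/2-\rho/d}\Lambda^{O(1)}$ and $\gamma\le\rho<d/2$. Hence, for large $n$,
$$J=O(\Lambda),\qquad 2^{\gamma J}\le n^{1/4},\qquad \varepsilon\ge n^{-r}\Lambda^{-C}.\tag{6}$$

**Random fields.** Let the variables $\sigma$ be independent, with the law given by Gauss–Hermite quadrature on $Q=\lceil\ell\Lambda\rceil+1$ nodes. They satisfy $|\sigma|\le2\sqrt Q$, and their moments up to order $2Q-1$ are those of $\mathcal N(0,1)$.

Fix a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\varphi(u-z)^2=1$. Fix a nonzero smooth $0\le\phi_1\le1$ supported in $(0,\frac12)\times(0,1)^{d-1}$. A *field of level $j$* on a slab vanishes outside that slab. On each cell of the slab, in local coordinates $u\in[0,1]^d$ and with fresh variables $\sigma_z$, it is
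$$\xi(u)=\phi_1(u)\sum_z\sigma_z\varphi(2^ju-z)\quad(u_1<\tfrac12),\qquad \xi(u)=-\xi(u-\tfrac12e_1)\quad(u_1\ge\tfrac12).$$
Write $\kappa_j(x,x')=\mathbb E\,\xi(x)\xi(x')$. The definition gives three properties.

- **(F1)** The field integrates to zero on every cell, and its restrictions to different cells are independent.
- **(F2)** $\|\xi\|_\infty\le C\sqrt\Lambda$, and $[\xi]_s\le C\sqrt\Lambda(2^j/h)^s$ for $s\in\{\alpha,\beta\}\setminus\{0\}$.
- **(F3)** $|\kappa_j|\le1$, and $\kappa_j(x,x)$ does not depend on $j$. If $x,x'$ are independent and uniform on given cells, then $\mathbb E\,\kappa_j(x,x')^2\le C2^{-dj}$.

**Weights.** For $\mathbf j\in\mathbb N_0^i$, with $|\mathbf j|$ the sum of its entries, define the combination coefficients
$$\nu_i(\mathbf j)=\sum_{\mathbf e\in\{0,1\}^i}(-1)^{|\mathbf e|}\,\mathbf 1\{|\mathbf j|+|\mathbf e|\le J\}.$$

**Lemma 4.1.** For $i\ge1$, $\nu_i(\mathbf j)=0$ unless $J-i<|\mathbf j|\le J$. Summing $\nu_i$ over any one coordinate gives $\nu_{i-1}$, and $\nu_0=1$.

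So $\nu_\ell$ has total mass one, while each of its marginals vanishes at coarse scales. We also put $p=\lceil d/\beta\rceil$ and choose $\omega(1),\ldots,\omega(p)$ to solve the Vandermonde system
$$\sum_{\lambda=1}^p\omega(\lambda)\lambda^q=\mathbf 1\{q=1\},\qquad q=1,\ldots,p.\tag{7}$$

**Systems.** A *channel* is a pair $c=(\mathbf j,\boldsymbol\lambda)\in\mathbb N_0^\ell\times\{1,\ldots,p\}^\ell$ with $J-\ell<|\mathbf j|\le J$. There are $O(\Lambda^{\ell-1})$ channels. For each channel and each $1\le t\le\ell$, take an independent field $\xi_{t,c}$ of level $j_t$ on $S_t$. Put $\xi_{0,c}=\phi_0$, $\xi_{\ell+1,c}=\chi$ and $j_{\ell+1}=0$. Define the amplitudes
$$a_{0,c}=\tau h^\alpha2^{-\alpha j_1-\gamma(J-|\mathbf j|)}\,\nu_\ell(\mathbf j)\prod_{t=1}^\ell\omega(\lambda_t),\qquad a_{t,c}=\lambda_t\tau h^\beta2^{-\beta j_t-\alpha j_{t+1}}\quad(1\le t\le\ell).$$
They satisfy
$$\prod_{t=0}^\ell a_{t,c}=\varepsilon\,\nu_\ell(\mathbf j)\prod_{t=1}^\ell\omega(\lambda_t)\lambda_t.\tag{8}$$
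Finally, set
$$g_t(x,y)=\sum_ca_{t,c}\,\xi_{t,c}(x)\,\xi_{t+1,c}(y),\qquad f_\pm(y|x)=1+\sum_{t=0}^{\ell-1}g_t(x,y)\pm g_\ell(x,y).$$

**Lemma 4.2.** For large $n$, every realisation of $f_\pm$ lies in $\mathcal F$ and is at least $\frac12$. There are constants $\theta_0$ and $c_2>0$ such that, with probability tending to one, $\theta(f_+)\ge\theta_0+c_2\varepsilon$ and $\theta(f_-)\le\theta_0-c_2\varepsilon$.

**Lemma 4.3.** Let $\mathbb P_\pm$ be the law of the data under $f_\pm$, averaged over the fields. The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ tends to zero.

### 4.2 The Minimax Rate

**Theorem 4.4 (Optimality of the Exponent).** For every $\ell<T\le\infty$ there is a constant $C$ such that, for large $n$, every estimator $\tilde\theta$ of the probability of $\psi$ satisfies
$$\sup_{f\in\mathcal F}\mathbb P_f\big(|\tilde\theta-\theta(f)|\ge\epsilon_n\big)\ge\frac13,\qquad \epsilon_n=\begin{cases}n^{-1/2}/C,&\rho\ge d/2,\\ n^{-r}(\log n)^{-C},&\rho<d/2.\end{cases}$$
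With Theorem 3.3, this shows that the minimax exponent is exactly $r$ at every finite horizon $T>\ell$. With Corollary 3.4(b), the same holds for unbounded until when $\tau_0\ge\ell+3$.

**Remark.** The threshold $\rho=d/2$ might suggest the classical rate $n^{-2\rho/(2\rho+d)}$ for a bilinear functional of total smoothness $\rho$. The theorem rules this out. For $\ell\ge2$ and $\rho<d/2$,
$$\frac{2\rho}{2\rho+d}-r=\frac{(\rho-\gamma)(d-2\rho)}{(2\rho+d)(d+2\gamma)}>0.$$

A standard two-point argument shows that state-wise guarantees cannot share the gain from longer trajectories.

**Proposition 4.5.** Fix $\ell$ and an interior point $x_*$ of $S_0$. With uniformly started data, every estimator of the probability of $\psi$ from $x_*$ has, for some $f\in\mathcal F$, error at least $n^{-\beta/(2\beta+d)}/C$ with probability at least $\frac13$.

## 5 CASE STUDIES

**Example 5.1 (Lipschitz systems).** The table lists the exponent $e$ in the required data scale $\epsilon^{-e}$. The state-wise column is the lower bound of Proposition 4.5. The columns for $\ell=2,3,4$ are exact.

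| $d$ | $(\beta,\alpha)$ | State-wise | $\ell=2$ | $\ell=3$ | $\ell=4$ | Least $\ell$ with $e=2$ |
|---|---|---|---|---|---|---|
| 7 | $(1,0)$ | 9 | 3 | 9/4 | 2 | 4 |
| 7 | $(1,1)$ | 9 | 11/5 | 2 | 2 | 3 |
| 20 | $(1,0)$ | 22 | 22/3 | 11/2 | 22/5 | 10 |
| 20 | $(1,1)$ | 22 | 24/5 | 4 | 24/7 | 9 |

**Example 5.2 (Bounded third derivatives).** Suppose all third derivatives of $f$ are bounded, as for the Gaussian systems studied by Zhang et al. (2024). Then $\alpha=\beta=3$, and $\ell=2$ gives $\rho=9$. Following each sampled state for one additional step therefore yields finite-sample intervals of width $O(n^{-1/2})$ for $\theta$ in every dimension up to 18. For $d\ge19$, two steps are not enough.

## 6 CONCLUSION

We determined how the length of the observed trajectories controls the data needed to verify a longer specification. For Lipschitz systems, $\ell$ observed steps divide the exponent $d+2$ by $\ell+1$ until the Monte Carlo exponent is reached, and no method does better. Below that threshold our bounds differ by a power of $\log n$. The constants, which depend on $d$, and the polynomial dependence on $T$ have not been optimised. Unknown sampling densities and synthesis over unrestricted policies are not covered.

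# Supplementary Material

## A SUPPLEMENTARY OF SECTION 3

### A.1 Preparation for the Main Result

Let $f_i(y|\cdot)=P_{h_i}f(y|\cdot)$, so that $|f-f_i|\le\eta_i$ by (2). Let $K$, $A$, $E_0$, $E_1$ and $W$ be the kernels of length one with densities
$$f,\qquad f_0,\qquad f-f_0,\qquad f-f_1,\qquad f_1-f_0,$$
respectively. Thus $K=A+E_0$ and $E_0=W+E_1$. Also $\|E_i\|_*\le\eta_i$ and $\|W\|_*\le2\eta_0$.

A symbol without its hat denotes the expectation. Since $X_0$ is uniform, $A_{s,t}=AK^{t-s-1}$ and $W_{s,t}=WK^{t-s-1}$ for $s\ge1$. The kernel $A_{0,t}$ is the law of the first $t+1$ states under $\mu$, so $\theta=A_{0,T}\Phi$.

In any product formed by Algorithm 1, the pieces begin at distinct times and are therefore independent. Hence the expectations obey the same recursions. Comparing (4) with the identity $K^j=E_0^j+\sum_{i=0}^{j-1}E_0^iAK^{j-1-i}$ gives
$$M_{s,t}=A_{s,s+1}E_0^{t-s-1},\qquad N_{s,t}=WE_0^{t-s-1}.$$
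Put $H_{s,t}=\sum_{u=\max\{s,1\}}^{t-\ell}G_{s,u}N_{u,u+\ell}G_{u+\ell,t}$, so that $\mathbb E\hat\theta=(G_{0,T}+H_{0,T})\Phi$.

**Lemma A.1.** For $s<t$,
$$A_{s,t}=G_{s,t}+\sum_{s<u\le t-\ell}A_{s,u}E_0^\ell G_{u+\ell,t}.\tag{9}$$
Under Assumption 2, $\|G_{s,t}\|\le4$, and each of $M_{s,t}$, $N_{s,t}$, $G_{s,t}$, $H_{s,t}$ has $\|\cdot\|_*\le8C_f$.

*Proof.* Substitute $K=A+E_0$ in $A_{s,t}=A_{s,s+1}K^{t-s-1}$. This gives the sum of all words in $A$ and $E_0$ after the first letter. The words with no $\ell$ consecutive letters $E_0$ sum to $G_{s,t}$. Classify the others by their last occurrence of $E_0^\ell$. What precedes it is unrestricted. What follows it is either empty, or begins with $A$ and contains no $E_0^\ell$. This proves (9).

We have $\|A_{s,t}\|\le2$ and $\|A_{s,t}\|_*\le2C_f$. Induction on $t-s$ in (9) gives
$$\|G_{s,t}\|\le2+8T\eta_0^\ell\le4,\qquad \|G_{s,t}\|_*\le2C_f+8C_fT\eta_0^\ell\le4C_f .$$
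Further, $\|M_{s,t}\|_*\le2C_f$ and $\|N_{s,t}\|_*\le2\eta_0^{t-s}$. Hence $\|H_{s,t}\|_*\le T\cdot4\cdot2\eta_0^\ell\cdot4C_f\le8C_f$. ∎

### A.2 The Proof of Lemma 3.1

**Orthogonal decomposition.** Unrolling (4) gives
$$\hat M_{s,t}=\sum_{s=t_0<\cdots<t_i=t}(-1)^{i-1}\hat A_{t_0,t_1}\cdots\hat A_{t_{i-1},t_i},\tag{10}$$
and $\hat N_{s,t}$ is the same sum with first factor $\hat W_{t_0,t_1}$. Thus $\hat\theta$ is a signed sum over the ways to cut $[0,T]$ into blocks, at most one of type $N$, and to cut each block into pieces.

Write each piece as its mean plus a fluctuation. For $\mathcal J=\{s_1<\cdots<s_q\}$, collect the terms whose fluctuating pieces begin exactly at the times in $\mathcal J$. Their sum is the average of a function $F_{\mathcal J}$ over the $m^q$ choices of one trajectory from each of $\mathcal B_{s_1},\ldots,\mathcal B_{s_q}$. This function has mean zero in each argument, so
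$$\mathrm{Var}[\hat\theta]=\sum_{\mathcal J\ne\emptyset}m^{-|\mathcal J|}\,\mathbb EF_{\mathcal J}^2.\tag{11}$$

**Grouping the terms.** Call a block *marked* if it contains a fluctuating piece. For each $s_i$, fix the end of its piece and both ends of its block. There are at most $\ell^{3q}$ choices. Also fix whether the $N$-block is absent, is a given marked block, or lies in a given gap before, between or after the marked blocks. There are at most $2q+2\le4^q$ choices.

Now sum over everything else. By (10), a stretch of mean pieces inside a marked block sums to $\pm M$, or to $N$ if it opens the $N$-block. A gap sums to $H$ if it contains the $N$-block, and to $G$ otherwise. So $F_{\mathcal J}$ is a sum of at most $(4\ell^3)^q$ terms
$$\pm R_0(Y_1-\mathbb EY_1)R_1\cdots(Y_q-\mathbb EY_q)R_q\Phi .\tag{12}$$
Here $Y_i$ is a piece built from a single trajectory $X^{(i)}$, and at most one $Y_i$ is of type $W$. Each $R_i$ is a product of at most three kernels from Lemma A.1. Hence either $R_i=I$ or $\|R_i\|_*\le b:=(8C_f)^3$. Moreover, $R_0=I$ only if $s_1=0$.

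**Bounding one term.** Centring in each argument is an orthogonal projection in $L^2$, so it suffices to bound (12) without centring. Its absolute value is then at most $b\prod_iw_i$, where
$$w_i=\int|p^{(i)}(x,X_0^{(i)})|\,\pi_{i-1}(dx).$$
Here $p^{(i)}$ is $p_{h_0}$ or $p_{h_1}-p_{h_0}$. The measure $\pi_{i-1}$ is the last-state marginal of $|R_{i-1}|$, started at the end of the preceding piece if there is one. If $s_1=0$, then $w_1=\mu(X_0^{(1)})$ instead.

The bounds $\|R_0\|_*\le b$ and $\mu\le C_f$ give $w_1\le2c_0b$ in both cases. For $i\ge2$, condition on the earlier trajectories. By (2), $w_i$ has conditional mean at most $2c_0b$. It is also at most $2c_0bk_0$, or $2c_0bk_1$ for type $W$. Its conditional second moment is at most the product of these two bounds. Integrating from the last trajectory to the first and summing the terms (12), we obtain
$$\mathbb EF_{\mathcal J}^2\le c_1\ell^6\quad(q=1),\qquad \mathbb EF_{\mathcal J}^2\le(c_1\ell^6)^qk_1k_0^{q-2}\quad(q\ge2).$$
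There are at most $T^q/q!$ sets of size $q$. Since $k_0\le\bar n$, equation (11) yields
$$\mathrm{Var}[\hat\theta]\le\frac1{\bar n}+\sum_{q\ge2}\frac{k_1k_0^{q-2}}{q!\,\bar n^q}\le V.\qquad∎$$

### A.3 The Proof of Lemma 3.2

We first show that, for $u\ge1$, $i\in\{0,1\}$ and any kernel $R$ of length $T-u-1$,
$$|A_{0,u}E_iR\Phi|\le\zeta_i\eta_i\|R\|.\tag{13}$$
The bound $\eta_i\|R\|$ is immediate, so let $\alpha>0$. The variable $x_u$ appears only in $f(x_u|x_{u-1})$, in $(f-f_i)(x_{u+1}|x_u)$ and in $\Phi$. As a function of $x_u$, the product $\Phi\cdot P_{h_i}f(\cdot|x_{u-1})$ lies in the range of $P_{h_i}$, because $\Phi$ is constant on cells. It is therefore orthogonal to $(f-f_i)(x_{u+1}|\cdot)$. We may thus replace $f(\cdot|x_{u-1})$ by its projection residual, which is bounded by $c_0Lh_i^\alpha$. This proves (13).

By (9) and $E_0-W=E_1$,
$$\theta-\mathbb E\hat\theta=\sum_{u=1}^{T-\ell}A_{0,u}E_1E_0^{\ell-1}G_{u+\ell,T}\Phi+\sum_{u=1}^{T-\ell}(A_{0,u}-G_{0,u})N_{u,u+\ell}G_{u+\ell,T}\Phi .$$
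By (13), the first sum is at most $4T\zeta_1\eta_1\eta_0^{\ell-1}$ in absolute value. Applying (9) again turns the second into at most $T^2$ terms
$$A_{0,v}E_0^\ell G_{v+\ell,u}N_{u,u+\ell}G_{u+\ell,T}\Phi .$$
Each is at most $\zeta_0\eta_0^\ell\cdot4\cdot2\eta_0^\ell\cdot4$ in absolute value. ∎

### A.4 The Proofs of Theorem 3.3, Corollary 3.4 and Remark 3.5

*Theorem 3.3(a).* The first claim is Chebyshev's inequality. Each copy of $\hat\theta$ misses $\theta$ by more than $B+2\sqrt V$ with probability at most $\frac14$, so Hoeffding's inequality gives the second.

*Theorem 3.3(b).* Take the smallest admissible $h_0$ with $k_0\le\bar n$. Then $h_0\asymp\bar n^{-1/d}$, and Assumption 2 holds when $\bar n\ge CT^{d/(\ell\beta)}$. If $\rho\ge d/2$, take $h_1=h_0$. This gives $V\le2/\bar n$ and $B\le CT^2\bar n^{-\rho/d}$.

If $\rho<d/2$, take $h_1=h_0/\lceil1/z\rceil$ with $z=\bar n^{-(d-2\rho)/(d(d+2\gamma))}$. Then
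$$\sqrt V\le C\bar n^{-1/2}z^{-d/2}=C\bar n^{-r},\qquad \zeta_1\eta_1\eta_0^{\ell-1}\le C\bar n^{-\rho/d}z^\gamma=C\bar n^{-r}.$$
Since $z\ge\bar n^{-1/d}$ and $\ell\beta\ge2\beta\ge\gamma$, we also have $\zeta_0\eta_0^{2\ell}\le C\bar n^{-\rho/d}\bar n^{-\ell\beta/d}\le C\bar n^{-r}$. ∎

*Corollary 3.4.* For (a), the choice $h_1=h_0$ above gives $V\le2/\bar n$ and $B=o(\bar n^{-1/2})$, and $\bar n$ does not involve $L$.

For (b), Markov's inequality and the Markov property show that the formula is undecided after $j\lceil2\tau_0\rceil$ steps with probability at most $2^{-j}$. Truncate at $j=\lceil\log_2n\rceil$ and apply Theorem 3.3(b), with $\bar n\asymp n/T^2$.

For (c), let $h_1=h_0$ be the largest admissible side with $\eta_0\le\frac12$, so that $k_0=O(1+L^{d/\beta})$. Then $T\eta_0^\ell\le\epsilon/16$ and $B\le\epsilon/2$. It suffices to have $\bar n\ge\max\{k_0,8\epsilon^{-2}\}$. ∎

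*Remark 3.5.* In the first setting, the means are as before and $w_1=1$ when $s_1=0$. The second setting is covered because the proofs use only $\|K\|\le1$.

In the third, let $\varpi$ be the feedback law. Multiply each sample in a piece by $\prod_i|U|\mathbf 1\{a_i=\varpi(X_i)\}$, where $a_i$ runs over the inputs used in that piece. The means become those of the closed loop. Its density is smooth in the current state within each cell, which is all that (2) needs. The extra factor has second moment at most $|U|^\ell$ given $X_0$, so $c_1$ is multiplied by $|U|^\ell$. ∎

## B SUPPLEMENTARY OF SECTION 4

### B.1 The Proof of Lemma 4.1

If $|\mathbf j|>J$, all indicators vanish. If $|\mathbf j|\le J-i$, all equal one and the signs cancel. For the marginals, use the telescoping identity
$$\sum_{j\ge0}\big(\mathbf 1\{a+j\le J\}-\mathbf 1\{a+j+1\le J\}\big)=\mathbf 1\{a\le J\}.\qquad∎$$

### B.2 The Proof of Lemma 4.2

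**Membership.** By (F2), each summand of $g_t$ has supremum norm and $\beta$-seminorm in $x$ at most $C\tau\Lambda$. If $\alpha>0$, the same holds for its $\alpha$-seminorm in $y$, since $h^\beta\le h^\alpha$. Summing over the channels gives $C\tau\Lambda^\ell=C/\Lambda$. Also $\int g_t(x,y)\,dy=0$. So for large $n$ we have $f_\pm\in\mathcal F$ and $\frac12\le f_\pm\le\frac32$. We also record that, for large $n$,
$$\sum_c|a_{0,c}|\le h^\alpha,\qquad \sum_c|a_{t,c}|\le h^\beta\quad(1\le t\le\ell).\tag{14}$$

**Incomplete runs vanish.** Expand $\prod_if_\pm(x_{i+1}|x_i)$ and integrate each variable over a union of cells. Since $g_t$ is supported on $S_t\times S_{t+1}$, a nonzero maximal run of consecutive nonconstant factors has the form $g_ag_{a+1}\cdots g_b$. If $a\ge1$, its first variable appears only in a field, and the integral vanishes by (F1). If $b<\ell$, the same applies to its last variable. Therefore only complete runs $g_0\cdots g_\ell$ contribute.

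**Separation.** Let $S=S_0\cup\cdots\cup S_\ell$. Then
$$\theta(f_\pm)=\sum_{t=0}^T\int_{S^t\times D}\ \prod_{i<t}f_\pm(x_{i+1}|x_i)\,dx_0\cdots dx_t .$$
A complete run ends outside $S$, so it must end at $x_t$. Consequently $\theta(f_\pm)=\theta_0\pm b_T\Gamma$, where $\theta_0$ is the value for $f\equiv1$,
$$b_T=\Big(\int\phi_0\Big)\Big(\int_D\chi\Big)\sum_{i=0}^{T-\ell-1}\mathrm{Vol}(S)^i>0,$$
and
$$\Gamma=\sum_{c^0,\ldots,c^\ell}\ \prod_{t=0}^\ell a_{t,c^t}\prod_{t=1}^\ell\langle\xi_{t,c^{t-1}},\xi_{t,c^t}\rangle .$$

Each inner product $\langle\xi_{t,c},\xi_{t,c'}\rangle$ is a sum of at most $k$ independent terms bounded by $C\Lambda/k$. Its mean is $v_0\mathbf 1\{c=c'\}$, with $v_0=2\int\phi_1^2/(\ell+3)$. By Chebyshev's inequality and a union bound, with probability tending to one all these inner products are within $n^{-1/3}$ of their means.

Lemma 4.1, (7) and (8) give $\sum_c\prod_ta_{t,c}=\varepsilon$. On the event above, (14) therefore yields
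$$\Gamma=v_0^\ell\varepsilon+O(h^\rho n^{-1/3}).$$
By (6), $\varepsilon\ge\tau^{\ell+1}h^\rho n^{-1/4}$, so the remainder is $o(\varepsilon)$. ∎

### B.3 The Proof of Lemma 4.3

**Step 1: conditioning on cells.** An observed trajectory has only $\ell$ transitions, so it contains no complete run. By Section B.2, the cells of all $n(\ell+1)$ observed states are independent and uniform, for both signs and every realisation of the fields. Conditioning on these cells therefore leaves the law of the fields unchanged.

Join two trajectories if they visit a common cell. Given one trajectory, another is joined to it with probability at most $(\ell+1)^2/k$. Counting spanning trees, the expected number of connected components with $q$ trajectories is at most
$$\binom nqq^{q-2}\Big(\frac{(\ell+1)^2}k\Big)^{q-1}\le en\,(C\Lambda^{-8\ell})^{q-1}.\tag{15}$$
Hence, with probability tending to one, every component has at most $\Lambda$ trajectories.

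Given the cells, take as reference measure the law under which all states are independent and uniform in their cells. By (F1), the conditional density of $\mathbb P_\pm$ is a product over the components $\mathcal C$ of the probability densities
$$Z^\pm_{\mathcal C}=\mathbb E_\sigma\prod_{(x,y)}f_\pm(y|x).$$
The inner product runs over the transitions observed in $\mathcal C$. Fix a component with $q\le\Lambda$ trajectories, and note that $Z_{\mathcal C}^\pm\ge2^{-\ell q}$.

**Step 2: expansion into trails.** The product is a polynomial of degree at most $2\ell q\le2Q-1$ in the variables $\sigma$. We may therefore compute its expectation as if they were Gaussian. We use Isserlis' formula: the mean of a product of centred jointly Gaussian variables is the sum, over all pairings, of the products of the covariances.

A transition has *type* $t$ if it leads from $S_t$ to $S_{t+1}$. Each of its two ends is *inner* if it lies in $S_1\cup\cdots\cup S_\ell$, and *outer* otherwise. A *configuration* is a set of typed transitions together with a pairing of all their inner ends, in which paired ends lie in the same slab. A configuration is determined by the partner, if any, of each end. So there are at most $(2\ell q)^{2\ell q}\le\Lambda^{3\ell q}$ configurations for large $n$.

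The pairing links the chosen transitions into cycles and into paths with two outer ends. Call these *trails*. Different channels are independent, so the channel is constant along each trail, and the sum over channels factorises. Thus
$$Z^\pm_{\mathcal C}=\sum_{\text{configurations}}(\pm1)^{\#\{\text{chosen transitions of type }\ell\}}\prod_{\text{trails }\pi}w(\pi).$$
If $\pi$ has $q_t$ transitions of type $t$, its weight is
$$w(\pi)=o(\pi)\sum_c\ \prod_{t=0}^\ell a_{t,c}^{q_t}\ \prod_{t=1}^\ell\ \prod_{\substack{\text{pairs }(x,x')\\ \text{of }\pi\text{ in }S_t}}\kappa_{j_t}(x,x').\tag{16}$$
Here $o(\pi)$ is the product of the values of $\phi_0$ or $\chi$ at the outer ends. By (14), $|w(\pi)|\le1$.

Call a trail *crossing* if it joins $S_0$ to $S_{\ell+1}$. Every other trail has $q_\ell\in\{0,2\}$. Hence only configurations with a crossing trail contribute to $Z_{\mathcal C}^+-Z_{\mathcal C}^-$.

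**Step 3: crossing trails are small.** We claim that, in $L^2$ of the reference measure, every crossing trail satisfies
$$\|w(\pi)\|_2\le n^{-1/2}\Lambda^{-8\ell}.\tag{17}$$
Such a trail has $q_0=q_\ell=1$ and $q_t\ge1$ for all $t$.

Suppose that some $q_t>p$. Then (14) gives $|w(\pi)|\le h^{\beta p}\le h^d\le1/n$, which implies (17).

Suppose next that all $q_t\le p$. The covariances do not depend on $\boldsymbol\lambda$, and $a_{0,c}$ occurs exactly once. Summing (16) over $\boldsymbol\lambda$ therefore produces the factor $\prod_{t=1}^\ell\sum_\lambda\omega(\lambda)\lambda^{q_t}$. By (7), it vanishes unless every $q_t=1$.

It remains to treat a trail with one transition of each type. In $S_t$, the last state $y_t$ of the transition of type $t-1$ is paired with the first state $x_t$ of the transition of type $t$. By (7) and (8),
$$w(\pi)=o(\pi)\,\varepsilon\sum_{\mathbf j}\nu_\ell(\mathbf j)\prod_{t=1}^\ell\kappa_{j_t}(y_t,x_t).$$
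Let $\mathcal I$ be the set of $t$ for which $y_t$ and $x_t$ are different observations. It is nonempty, because otherwise one trajectory would contain $\ell+1$ transitions. For $t\notin\mathcal I$, the covariance does not depend on $j_t$, by (F3). Summing over these coordinates with Lemma 4.1 gives
$$|w(\pi)|\le\varepsilon\sum_{\mathbf j_{\mathcal I}}|\nu_{|\mathcal I|}(\mathbf j_{\mathcal I})|\prod_{t\in\mathcal I}|\kappa_{j_t}(y_t,x_t)| .$$
This sum has $O(\Lambda^{\ell-1})$ nonzero terms, and each has $|\mathbf j_{\mathcal I}|>J-\ell$. The $2|\mathcal I|$ observations in it are distinct, hence independent under the reference measure. By (F3), for large $n$,
$$\|w(\pi)\|_2\le C\Lambda^{\ell-1}\varepsilon\,2^{-dJ/2}\le h^\rho2^{-(\gamma+d/2)J}.$$
Now (5) gives (17).

**Step 4: summing over components.** Steps 2 and 3 give $\|Z^+_{\mathcal C}-Z^-_{\mathcal C}\|_2\le2\Lambda^{3\ell q-8\ell}n^{-1/2}$. The squared Hellinger distance on the component is therefore
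$$\Big\|\sqrt{Z^+_{\mathcal C}}-\sqrt{Z^-_{\mathcal C}}\Big\|_2^2\le\frac{2^{\ell q}}4\|Z^+_{\mathcal C}-Z^-_{\mathcal C}\|_2^2\le\frac{\Lambda^{7\ell q-16\ell}}n .$$
By (15), its expected sum over the components with $q\le\Lambda$ is at most
$$e\Lambda^{-9\ell}\sum_{q\ge1}(C\Lambda^{-\ell})^{q-1}\longrightarrow0 .$$
Squared Hellinger distance is subadditive over products, and total variation is at most the Hellinger distance. Larger components occur with probability tending to zero. Averaging over the common law of the cells and applying Jensen's inequality completes the proof. ∎

### B.4 The Proofs of Theorem 4.4 and Proposition 4.5

Let $\rho<d/2$. Suppose an estimator has error below $c_2\varepsilon$ with probability at least $\frac23$ for every $f\in\mathcal F$. By Lemma 4.2, the sign of $\tilde\theta-\theta_0$ then identifies each of $\mathbb P_+$ and $\mathbb P_-$ with probability at least $\frac23-o(1)$. For large $n$ this contradicts Lemma 4.3. The claimed bound follows from (6).

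The remaining claims use the two-point method (Tsybakov, 2009, Chapter 2). For a function $0\le a\le\frac12$, take $f_\pm(y|x)=1\pm a(x)\chi(y)$. The two systems have the same transition densities into $S$. Hence their probabilities of $\psi$ from any $x\in S$ differ by at least $2a(x)\int_D\chi$, always in favour of $f_+$. The Kullback–Leibler divergence between their data laws is at most $Cn\ell\int a^2$.

For the case $\rho\ge d/2$ of Theorem 4.4, take $a\equiv c_3n^{-1/2}$. For Proposition 4.5, take a smooth bump at $x_*$ of width $n^{-1/(2\beta+d)}$ and height $c_3n^{-\beta/(2\beta+d)}$. For small $c_3$, both systems lie in $\mathcal F$, and Pinsker's inequality bounds their total variation distance by $\frac13$. Every test then errs with probability at least $\frac13$ under one of them, which gives both bounds.

Finally, all systems used here have $f\ge\frac12$. They enter $D\cup O$ with probability at least $1/(\ell+3)$ at each step, so their expected hitting times are at most $\ell+3$. This gives the statement on unbounded until. ∎
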